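# On the Value of Delayed Eavesdropper CSI in the $K$-User Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks how many secure degrees of freedom (DoF) the $K$-user Gaussian interference channel gains when the transmitters learn the channel of an external eavesdropper only after using it. All nodes have one antenna, and the legitimate gains are known instantaneously. The gains are real and i.i.d. over time, with a bounded density and with magnitudes bounded away from zero and infinity. Without eavesdropper channel state information (CSI), the optimal sum secure DoF is known to be $\frac{K-1}{2}$. It is shown that delayed CSI strictly increases this value for every $K\ge2$, but by an *exponentially small* amount, between $\frac{6^{-K}}{K(K+1)}$ and $\frac18(\frac23)^{K-2}$. The upper bound holds for all codes, linear or not. When the CSI is instantaneous in a prescheduled fraction $\alpha$ of the slots and delayed in the rest, the sum secure DoF is determined up to an exponentially small term. The full-CSI value $\frac{K(K-1)}{2K-1}$ is attained if and only if $\alpha\ge\frac{K-1}{2K-1}$.

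## I. INTRODUCTION

Interference can protect messages as well as corrupt them. Koyluoglu, El Gamal, Lai and Poor [1], [2] combined interference alignment [3] with secrecy pre-coding in the $K$-user Gaussian interference channel with an external eavesdropper. They achieved a sum secure DoF of $\frac{K-1}{2}$ when the eavesdropper CSI is known *a priori*, and of $\frac{K-2}{2}$ in an ergodic setting when it is unknown. They took this as evidence that *a priori* knowledge of the eavesdropper brings a diminishing gain. Both endpoints have since been settled. Xie and Ulukus [4] showed, for almost all constant gains, that the optimum with eavesdropper CSI is $\frac{K(K-1)}{2K-1}$. Mukherjee, Xie and Ulukus [5] showed that the optimum under fading without it is $\frac{K-1}{2}$. The difference between these values tends to $\frac14$.

In this work, we ask how much of that difference remains when the eavesdropper CSI is learned *a posteriori*. This happens, for example, when the eavesdropper is an untrusted terminal whose channel reports reach the transmitters late. Outdated CSI is known to be valuable to a multi-antenna transmitter, both without secrecy [6] and with it [7], [8], [9]. For the secure interference channel, Seif, Tandon and Li [10] achieved order $\sqrt K$ DoF when the legitimate CSI is delayed. With instantaneous legitimate CSI and delayed eavesdropper CSI, we know of no bounds beyond the two endpoints above.

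We show that, under i.i.d. fading, the gain from delayed eavesdropper CSI is positive for every $K\geq 2$ and is of order $2^{-\Theta(K)}$. Thus outdated CSI already suffices to exceed the DoF that [1] obtained from *a priori* CSI, but no code exceeds it by more than an exponentially small amount. We also find the exact fraction of slots in which the CSI must be timely in order to reach the full-CSI optimum.

The converse refines the aligned images argument of Davoodi and Jafar [11]. It yields an entropy counterpart of rank inequalities that Lashgari, Avestimehr and Suh [12, Lemma 5] proved for linear codes with two transmitters, and we iterate this over all subsets of users. The scheme uses ergodic matching of channel states [13], [14], applied retrospectively to the eavesdropper. Its hierarchy of user subsets is in the spirit of [6]. Complete proofs are given in the Appendix.

## II. SYSTEM MODEL

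*A. Channel and State Information*

Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. In slot $t$, receiver $i$ and the eavesdropper observe

$$Y_i(t)=\sum_{k}h_{ik}(t)X_k(t)+Z_i(t),\qquad Y_e(t)=\sum_k g_k(t)X_k(t)+Z_e(t).$$

The noises are independent $\mathcal N(0,1)$ variables. All gains are real and i.i.d. across links and slots. Their density is bounded by a constant $\kappa$ and is supported in $\{1/\kappa\le|h|\le\kappa\}$. The receivers and the eavesdropper know the collection $\Omega$ of all gains.

A code of length $n$ fixes in advance a set $\mathcal T$ of at most $\alpha n$ *timely* slots. In slot $t$, the transmitters know the legitimate gains up to slot $t$ and the eavesdropper's gain vectors $\mathbf g(1),\dots,\mathbf g(t-1)$. They also know $\mathbf g(t)$ if $t\in\mathcal T$. The case $\alpha=0$ is that of purely delayed eavesdropper CSI.

*B. Secret Codebooks*

Transmitter $k$ has a message $W_k$, uniform on $\{1,\dots,M_k\}$, and private randomness. These are independent across users and independent of the channel. The input $X_k(t)$ is a function of them and of the available CSI, subject to $\frac1n\sum_t\mathbb E X_k(t)^2\le P$. A signal written without its time index denotes the whole sequence, and logarithms are to base 2.

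The tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$, there is a code with $\frac1n\log M_k\ge R_k-\epsilon$, with error probability at most $\epsilon$ at each receiver, and with

$$I(W_{\mathcal K};Y_e\mid\Omega)\le n\epsilon. \tag{1}$$

Let $D_K(\alpha)$ be the limit superior, as $P\to\infty$, of the largest achievable sum rate divided by $\frac12\log P$. One may additionally require confidential messages:

$$I(W_{\mathcal K-i};Y_i\mid\Omega)\le n\epsilon,\qquad i\in\mathcal K. \tag{2}$$

Our converse uses only (1), and our schemes satisfy both (1) and (2). All results therefore hold under either definition. We set

$$\alpha_K=\frac{K-1}{2K-1},\qquad \gamma_K=\frac12\Big(\frac23\Big)^{K-2}.$$

## III. THE LIMITS OF DELAYED EAVESDROPPER CSI

We first describe what a receiver learns in one slot when its current gains are unknown to the transmitters. The following lemma provides a level $\ell$ with two properties. The receiver essentially decodes the digits of *every* input above that level, and its output entropy is essentially at least the number of digits below it.

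*Lemma 1:* Let $b\ge2$, and let $\mathbf X$ be any random vector in $\{0,\dots,2^b-1\}^m$. Let $\mathbf g$ consist of $m$ gains drawn as in Section II, independently of $\mathbf X$, and put $S=\sum_k\lfloor g_kX_k\rfloor$. There is a function $\ell=\ell(\mathbf X)\in\{0,\dots,b\}$ such that, with $T_k=\lfloor X_k/2^{\ell}\rfloor$,

$$\mathbb E\,\ell\le H(S\mid\mathbf g)+c\log b,\qquad H(\ell,T_1,\dots,T_m\mid S,\mathbf g)\le c\log b,$$

where $c$ depends only on $m$ and $\kappa$.

*Proof:* See Section VI.A. ∎

With delayed CSI, a legitimate receiver can therefore get ahead of the eavesdropper only through digits that the eavesdropper decodes. The eavesdropper can decode digits of one user only to the extent that the other users leave its signal space unfilled. This is the same situation with one user fewer. We accordingly consider fictitious eavesdroppers that hear only $m$ transmitters, and show that the receiver's possible lead contracts by a constant factor each time $m$ increases.

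*Theorem 2:* For every $K\ge2$ and $\alpha\in[0,1]$,

$$D_K(\alpha)\le\min\left\{\frac{K\big(K-1+(1-\gamma_K)\alpha\big)}{2K-\gamma_K},\ \frac{K(K-1)}{2K-1}\right\}.$$

*Proof:* See Section VI.B. ∎

## IV. THE GAIN FROM DELAYED EAVESDROPPER CSI

To see why there is any gain, take $K=2$ and suppose for the moment that channel states repeat exactly. Write the two inputs as a vector, with $u$ denoting artificial noise and $v$ denoting information. The users send

$$\mathbf A=(u_1,u_2),\qquad \mathbf C_1=(u_3,v_2),\qquad \mathbf C_2=(v_1,u_4).$$

The legitimate gains take fixed reference values, except that $h_{22}$ is changed for $\mathbf C_1$ and $h_{11}$ is changed for $\mathbf C_2$. If receiver $i$ later hears $\mathbf R=\mathbf A+\mathbf C_1+\mathbf C_2$ through the reference channel, it finds $v_i$ by subtraction. With delayed CSI, the users can form $\mathbf R$ from three slots that had the same $\mathbf g$. The eavesdropper then already knows $\mathbf g\cdot\mathbf R$.

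Now take three such sums $\mathbf R_0,\mathbf R_1,\mathbf R_2$, and send $\mathbf R_0+\mathbf R_1$ and $\mathbf R_0+\mathbf R_2$. The eavesdropper has five equations in their six coordinates. Its remaining uncertainty lies along one direction $(\mathbf w_0,\mathbf w_1,\mathbf w_2)$, and these three vectors of $\mathbb R^2$ satisfy a linear relation. The users send the corresponding combination of $\mathbf R_0,\mathbf R_1,\mathbf R_2$. This completes the decoding and tells the eavesdropper nothing new, whatever its current gains are.

At this point twelve noise symbols cover only eleven equations. The spare one protects a further information symbol per user, at the cost of three slots. Each user has then sent 4 symbols in 15 slots, and $\frac8{15}>\frac12$.

For general $K$, the eavesdropper must first collect $K-1$ equations about each sum. Every slot used to give it another equation must also deliver a new information symbol to every receiver. A ternary tree of depth $K-1$ does both.

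*Theorem 3:* For every $K\ge2$,

$$D_K(0)\ge\frac{K-1}{2}+\frac{6^{-K}}{K(K+1)}.$$

Moreover, $D_2(0)\ge\frac8{15}$.

*Proof:* See Section VI.C. ∎

In a timely slot, the users can instead choose a sum whose past eavesdropper gains match the present ones.

*Proposition 4:* For every $K\ge2$, $D_K(\alpha_K)\ge\frac{K(K-1)}{2K-1}$.

*Proof:* See Section VI.D. ∎

*Corollary 5:* We have $D_K(\alpha)=\frac{K(K-1)}{2K-1}$ if and only if $\alpha\ge\alpha_K$. For $0\le\alpha<\alpha_K$,

$$D_K(\alpha)=\frac{K-1+\alpha}{2}+\Big(1-\frac{\alpha}{\alpha_K}\Big)\theta_K(\alpha),\qquad \frac{6^{-K}}{K(K+1)}\le\theta_K(\alpha)\le\frac18\Big(\frac23\Big)^{K-2}.$$

For two users, $\frac8{15}\le D_2(0)\le\frac47$.

*Proof:* Time-sharing between Theorem 3 and Proposition 4 gives a lower bound that is affine on $[0,\alpha_K]$. The first bound of Theorem 2 is affine and strictly increasing. At $\alpha_K$, both equal $\frac{K-1+\alpha_K}{2}=\frac{K(K-1)}{2K-1}$. At $\alpha=0$, the upper bound exceeds $\frac{K-1}2$ by $\frac{(K-1)\gamma_K}{2(2K-\gamma_K)}\le\frac{\gamma_K}{4}$. For $\alpha\ge\alpha_K$, use Proposition 4 and the second bound of Theorem 2. ∎

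## V. CONCLUSIONS

In the i.i.d. fading interference channel with instantaneous legitimate CSI, delayed eavesdropper CSI always increases the sum secure DoF, but the increase decays exponentially with the number of users. The whole benefit of eavesdropper CSI is recovered exactly when it is timely in at least a fraction $\frac{K-1}{2K-1}$ of the slots and delayed in the rest. We have not determined the base of the exponential decay, which our bounds place between $\frac16$ and $\frac23$, or the exact value of $D_2(0)$.

## VI. APPENDIX

*A. Proof of Lemma 1*

We start from the collision estimate of [11] and sum it scale by scale, as is done in projection theorems for fractal sets [15].

Let $\mathbf x,\mathbf x'$ be at $\ell_\infty$ distance $d\ge1$. They give the same $S$ only if $|\mathbf g\cdot(\mathbf x-\mathbf x')|<m$, which has probability at most $2m\kappa/d$. Hence, for any $\mathbf x,\mathbf x'$, the collision probability is at most $c_1 2^{-l}$. Here $l\in\{0,\dots,b\}$ is the least integer with $\|\mathbf x-\mathbf x'\|_\infty\le2^l$, and $c_1=4m\kappa$.

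Let $p_l(\mathbf x)$ be the probability of the dyadic cube of side $2^l$ containing $\mathbf x$. Let $q_l(\mathbf x)$ be the total probability of that cube and its at most $3^m-1$ neighbors. Summing over cubes gives $\mathbb E[q_l(\mathbf X)/p_l(\mathbf X)]\le3^m$.

Choose $\ell(\mathbf x)$ as the least maximizer of $2^{-l}p_l(\mathbf x)$. For $\mathbf x$ in the support, an independent copy of $\mathbf X$ collides with $\mathbf x$ with probability at most

$$c_1\sum_l2^{-l}q_l(\mathbf x)\le c_1\,2^{-\ell(\mathbf x)}p_{\ell(\mathbf x)}(\mathbf x)\sum_l\frac{q_l(\mathbf x)}{p_l(\mathbf x)}.$$

Now $H(S\mid\mathbf g)$ is the mean of minus the logarithm of the collision probability given $(\mathbf X,\mathbf g)$. Applying Jensen's inequality, first over $\mathbf g$ and then to the last sum, yields

$$H(S\mid\mathbf g)\ge\mathbb E\,\ell+\mathbb E[-\log p_\ell(\mathbf X)]-\log\big(c_13^m(b+1)\big).$$

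The pair $(\ell,\mathbf T)$ names a dyadic cube. The probabilities of all dyadic cubes, divided by $b+1$, sum to one. Gibbs' inequality therefore gives $H(\ell,\mathbf T)\le\mathbb E[-\log p_\ell(\mathbf X)]+\log(b+1)$. Thus

$$H(S\mid\mathbf g)\ge\mathbb E\,\ell+H(\ell,\mathbf T)-O(\log b), \tag{3}$$

which proves the first claim.

Given $(\ell,\mathbf T,\mathbf g)$, the integer $S$ lies in an interval of length $O(2^\ell)$, so $H(S\mid\ell,\mathbf T,\mathbf g)\le\mathbb E\,\ell+O(1)$. Subtracting this from (3) gives $I(\ell,\mathbf T;S\mid\mathbf g)\ge H(\ell,\mathbf T)-O(\log b)$, which is the second claim. ∎

*B. Proof of Theorem 2*

Let $P\geq16$ and $b=\lceil\frac12\log P\rceil$. Take a code with $\epsilon\le1/(2b)$, so that the leakage and Fano terms are $O(n)$. All information quantities below are conditioned on $\Omega$. Given $\Omega$, the pairs $(W_k,X_k)$ are independent. The symbol $\lesssim$ denotes an inequality up to $O(n\log b)$, with constants depending only on $K$ and $\kappa$.

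*1) Discretization.* Write $\lfloor X_k(t)\rfloor=2^bJ_k(t)+\bar X_k(t)$ with $0\le\bar X_k(t)<2^b$. An integer variable $J$ has entropy $O(1+\mathbb E|J|)$, so the power constraint gives $H(J_{\mathcal K})=O(n)$. For $\mathcal A\subseteq\mathcal K$ and $i\ne j$, define slot by slot

$$S_{\mathcal A}=\sum_{k\in\mathcal A}\lfloor g_k\bar X_k\rfloor,\qquad \bar Y_{ij}=\lfloor h_{ii}\bar X_i\rfloor+\lfloor h_{ij}\bar X_j\rfloor.$$

Put $r_i=\log M_i$, $x_k=H(\bar X_k)$ and $z_{\mathcal A}=H(S_{\mathcal A})$.

The variables $\bar Y_{ij}$, $J_{\mathcal K}$ and $\bar X_{\mathcal K-i-j}$ determine each $Y_i(t)$ up to a bounded term and the receiver noise. Also, $\bar X_{\mathcal K-i-j}$ is independent of $(W_i,\bar Y_{ij})$. Similarly, $Y_e$ and $J_{\mathcal K}$ determine each $S_{\mathcal K}(t)$ up to an integer with bounded first moment. Fano's inequality and (1) therefore give

$$r_i\lesssim I(W_i;\bar Y_{ij}),\qquad I(W_{\mathcal K};S_{\mathcal K})\lesssim0. \tag{4}$$

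Independence and the lower bound on the gain magnitudes give, for $k\in\mathcal A$,

$$I(\bar X_k;S_{\mathcal A})=z_{\mathcal A}-z_{\mathcal A-k},\qquad x_k\lesssim z_{\{k\}},\qquad x_j\lesssim H(\bar Y_{ij}\mid W_i,\bar X_i). \tag{5}$$

By (4), $H(W_{\mathcal K})\lesssim H(W_{\mathcal K}\mid S_{\mathcal K})\lesssim H(\bar X_{\mathcal K}\mid S_{\mathcal K})$. By (4) and (5), $r_i+x_j\lesssim H(\bar Y_{ij})$. Hence

$$\sum_ir_i\lesssim\sum_kx_k-z_{\mathcal K},\qquad r_i+x_j\lesssim nb. \tag{6}$$

These are versions of the secrecy penalty and role-of-a-helper bounds of [4].

*2) The effect of delay.* We claim that, for distinct $i,j\in\mathcal A$,

$$r_i+x_j\lesssim z_{\mathcal A}+\alpha nb+I(\bar X_j;S_{\mathcal A})+I(W_i;S_{\mathcal A}). \tag{7}$$

For $t\notin\mathcal T$, condition on the past of $S_{\mathcal A}$, the past of $\mathbf g$, and all legitimate gains. The vector $\mathbf g(t)$ is independent of these variables and $\bar X_{\mathcal A}(t)$ jointly. Apply Lemma 1 to the conditional law of $\bar X_{\mathcal A}(t)$ to obtain $\ell(t)$ and $T_k(t)$. For $t\in\mathcal T$, set $\ell(t)=b$ and $T_k(t)=0$.

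Let $\Theta=(\ell,T_i,T_j)$. Eavesdropper gains after slot $t$ are independent of all variables used in slot $t$, so they may be added to the conditioning. Summing Lemma 1 over $t$ with the chain rule gives

$$\sum_t\mathbb E\,\ell(t)\lesssim z_{\mathcal A}+\alpha nb,\qquad H(\Theta\mid S_{\mathcal A})\lesssim0. \tag{8}$$

Also $H(\ell)\le n\log(b+1)\lesssim0$, and $T_k$ is a function of $(\bar X_k,\ell)$. By (4),

$$r_i\lesssim I(W_i;\Theta)+H(\bar Y_{ij}\mid\Theta)-H(\bar Y_{ij}\mid\Theta,W_i).$$

We bound the three terms in turn. First, (8) gives $I(W_i;\Theta)\lesssim I(W_i;S_{\mathcal A})$. Second, $\Theta$ confines $\bar Y_{ij}(t)$ to $O(2^{\ell(t)})$ values, so $H(\bar Y_{ij}\mid\Theta)\lesssim z_{\mathcal A}+\alpha nb$. Third, by (5),

$$H(\bar Y_{ij}\mid\Theta,W_i)\ge H(\bar Y_{ij}\mid W_i,\bar X_i,\ell,T_j)\gtrsim x_j-H(T_j),$$

while (8) gives

$$H(T_j)\lesssim I(T_j;S_{\mathcal A})\le I(\bar X_j,\ell;S_{\mathcal A})\lesssim I(\bar X_j;S_{\mathcal A}).$$

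This proves (7).

*3) Recursion over subsets.* The last term of (7) is at most $I(\bar X_i;S_{\mathcal A})$. For $\mathcal A=\mathcal K$, it is negligible by (4).

Let $r$ and $x$ be the averages of the $r_i$ and the $x_k$. Let $z_m$ be the average of $z_{\mathcal A}$ over $|\mathcal A|=m$, and put $e_m=r+x-\alpha nb-z_m$. Averaging (7) over $\mathcal A,i,j$ and using (5), we get

$$e_m\lesssim2(e_{m-1}-e_m)\quad(2\le m<K),\qquad e_K\lesssim e_{K-1}-e_K.$$

Since $e_1\lesssim r-\alpha nb$, it follows that $e_K\lesssim\gamma_K(r-\alpha nb)$. On the other hand, (6) gives

$$2Kr\lesssim(K-1)(r+x)+\alpha nb+e_K\lesssim(K-1+\alpha)nb+e_K.$$

Hence $(2K-\gamma_K)r\lesssim(K-1+(1-\gamma_K)\alpha)nb$.

By (5), $z_K\ge z_1$, so also $e_K\le e_1$, and this gives $(2K-1)r\lesssim(K-1)nb$. Dividing by $nb$ and letting $P\to\infty$ proves both bounds. ∎

*C. Proof of Theorem 3*

Fix $\eta>0$ and put $L=\frac12\log P$. We build a linear scheme over a block of $n$ slots and then add an outer wiretap code. Constants in $O(\cdot)$ depend only on $K,\kappa,\eta$.

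*1) Matching the legitimate gains.* Let $Q=2\lceil P\rceil$. Divide $[-\kappa,\kappa]$ into $Q$ equiprobable intervals, and represent each by its conditional median. The mean squared quantization error is at most $4\kappa^2/Q$. Call two representatives *opposite* if their indices differ by $Q/2$. Opposite representatives differ by at least $1/(2\kappa)$.

For each $K\times K$ matrix $\hat{\mathbf H}$ of representatives, we run a separate copy of the scheme, called a *stream*. The scheme sends *batches* of $N$ vectors in $\mathbb R^K$, one vector per slot, with coordinate $k$ sent by transmitter $k$. Here $N$ is a large multiple of $Q^{K(K-1)}$. Each batch has a *flip set*. It is sent in slots labeled by $\hat{\mathbf H}$, with $\hat h_{ii}$ replaced by its opposite for each $i$ in the flip set.

Flipping permutes the labels. Hence one round of $NQ^{K^2}$ slots carries a given batch for all streams, using each label $N$ times. A slot is labeled by its quantized legitimate gains, unless that label has already been used $N$ times in the round. In that case it takes the first label still available.

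By the law of large numbers, the expected fraction of such exceptions tends to zero as $N\to\infty$. This rule is causal. Moreover, the slot assigned to a given stream, batch and index depends only on the legitimate gains.

*2) Trees.* A *fresh* batch of *type* $\mathcal S$, where $\emptyset\ne\mathcal S\subseteq\mathcal K$, has independent entries uniform on $[-a\sqrt P,a\sqrt P]$. Its coordinates in $\mathcal S$ are artificial noise, and the others are information symbols. A batch of type $\mathcal S$ is *flipped* if its flip set is $\mathcal K\setminus\mathcal S$. A batch is *plain* if its flip set is empty.

For $1\le j\le s\le K$ with $j<K$, an *$(s,j)$-layer* consists of one transmitted batch of each type $\mathcal S$ with $|\mathcal S|=s$. Each of its vectors carries a *history*, which is a list of $j$ rows of $K$ representatives. Every history occurs equally often in each batch.

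An $(s,1)$-layer consists of fresh batches, whose histories are empty before transmission. After any batch of a layer is sent, we append to each vector's history the quantized $\mathbf g$ of its slot. We alter as few of the new rows as possible to keep the histories equidistributed. The expected fraction altered again tends to zero. We fix $N$ so large that the legitimate labels and the history rows have mean squared error $O(1/P)$, averaged over the slots.

For $s\ge j+1$, a *merge* takes three separately built layers: a plain $(s,j)$-layer $\mathbf A$, a flipped $(s,j)$-layer $\mathbf B$, and a flipped $(s-1,j)$-layer $\mathbf C$. It forms the batches

$$\mathbf X_{\mathcal S}=\mathbf A_{\mathcal S}+\mathbf B_{\mathcal S}+\sum_{k\in\mathcal S}\mathbf C_{\mathcal S-k},\qquad|\mathcal S|=s. \tag{9}$$

If $s=K$, the layer $\mathbf B$ is omitted. Batches are added along history-preserving bijections. The batch $\mathbf X_{\mathcal S}$ has type $\mathcal S$ and inherits the indexing and histories of $\mathbf A_{\mathcal S}$. By induction, its coordinates outside $\mathcal S$ involve only information symbols.

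If $j+1<K$, the batches (9) are sent and become an $(s,j+1)$-layer. They are plain or flipped according to their role in the next merge. If $j+1=K$, then $s=K$ and (9) is a single batch, called a *root*. A root is not sent, and its histories have $K-1$ rows. A *tree* is the recursive construction of one root.

*3) Closing $K+1$ trees.* Take roots $\mathbf R_0,\dots,\mathbf R_K$ of separate trees. Send the plain batches $\mathbf R_0+\mathbf R_m$, $1\le m\le K$, adding index by index.

Fix an index, and use the same letters for the vectors at that index. Let $\mathbf G_m$ be the history of $\mathbf R_m$, and let $\mathbf g_m$ be the true eavesdropper gain vector in the slot of $\mathbf R_0+\mathbf R_m$. Consider

$$\Psi(\mathbf R_0,\dots,\mathbf R_K)=\Big((\mathbf G_m\mathbf R_m)_{m=0}^K,\ (\mathbf g_m\cdot(\mathbf R_0+\mathbf R_m))_{m=1}^K\Big).$$

Its matrix has $K^2+K-1$ rows and $K^2+K$ columns. Let $(\mathbf w_0,\dots,\mathbf w_K)\in\ker\Psi$ be its vector of signed maximal minors, and put

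$$\Pi=\det(\mathbf w_0+\mathbf w_1,\dots,\mathbf w_0+\mathbf w_K).$$

This is a nonzero polynomial in the $\mathbf G_m$ and $\mathbf g_m$. To see this, let $\ker\mathbf G_0$ be spanned by the all-ones vector $\mathbf 1$. For $m\ge1$, let $\ker\mathbf G_m$ be spanned by $\mathbf e_m-\mathbf 1$, and let $\mathbf g_m=\mathbf e_{m+1}$, where the unit vectors are indexed cyclically. Then $\ker\Psi$ is the line spanned by $(\mathbf 1,\mathbf e_1-\mathbf 1,\dots,\mathbf e_K-\mathbf 1)$, and $\Pi\ne0$.

Call the index *good* if $|\Pi|\ge\eta$. For a good index, define $\beta_m$ by $\mathbf w_0=\sum_{m\ge1}\beta_m(\mathbf w_0+\mathbf w_m)$. For a bad index, put $\beta_m=0$. Send one more plain batch,

$$\mathbf F=\mathbf R_0-\sum_{m=1}^K\beta_m(\mathbf R_0+\mathbf R_m).$$

At a good index, $\mathbf F$ vanishes on $\ker\Psi$, so it is a linear function of $\Psi(\mathbf R_0,\dots,\mathbf R_K)$. By compactness, this function and the $\beta_m$ have coefficients $O(1)$.

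The true gains behind the $\mathbf G_m$ and $\mathbf g_m$ belong to distinct slots, selected by the legitimate gains alone. They are therefore i.i.d. Since $\Pi$ is Lipschitz on bounded sets, the expected fraction of bad indices is at most $\varepsilon(\eta)+O(1/P)$. Here $\varepsilon(\eta)$ is the probability that $|\Pi|<2\eta$ at i.i.d. true gains, and it tends to zero with $\eta$.

*4) Using the spare noise.* Make $K-1$ separate copies of the construction in step 3, including its trees. A fresh batch $\mathbf U$ of type $\mathcal S$ starts a *chain*, which passes from $\mathbf A_{\mathcal S}$ to $\mathbf X_{\mathcal S}$ in successive merges. The chain ends in a layer with role $\mathbf B$ or $\mathbf C$, or at a root.

*Charge* to $\mathbf U$ the transmitted batches of its chain. If the chain ends at $\mathbf R_m$ with $m\ge1$, also charge $\mathbf R_0+\mathbf R_m$ to $\mathbf U$. At most $|\mathcal S|$ batches are charged so far, since $j\le s$ in every layer and a root's chain has $K-1$ transmitted batches.

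A *readout* sends fresh flipped batches $\mathbf E_1,\dots,\mathbf E_K$ of types $\{1\},\dots,\{K\}$, each charged to itself. It then sends the plain batches

$$\mathbf E_m+\mathbf E_K+\mathbf U_m,\qquad1\le m\le K-1, \tag{10}$$

adding index by index. The *mask* $\mathbf U_m$ is a fresh batch from a tree, and (10) is charged to it.

Use each fresh tree batch of type $\mathcal S$ as a mask until exactly $|\mathcal S|$ batches are charged to it. The total number of masks is a multiple of $K-1$, so they fill a whole number of readouts. Now every transmitted batch is charged exactly once, except for the $K-1$ batches $\mathbf F$.

Every transmitted vector combines $O(1)$ fresh vectors with coefficients $O(1)$. A small constant $a$ therefore ensures $|X_k(t)|\le\sqrt P$. Only past eavesdropper gains have been used.

*5) Counting.* Suppose that a stream sends $\nu$ batches, of which $\psi$ are not fresh. We claim that each user $i$ has information symbols in exactly $\psi$ fresh batches.

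A layer of size $s$ has $\binom{K-1}{s}$ types that omit $i$. In a merge, the three inputs together have $\binom{K-1}{s}+\binom{K-1}{s-1}=\binom Ks$ more such batches than the output. This is the number of batches that the merge produces. A root has no such batch, so the count telescopes over each tree. The $K+1$ roots are replaced by $K+1$ closing batches. Finally, a readout adds $K-1$ to both counts. This proves the claim.

By step 4, the fresh batches have $\nu-(K-1)$ noise coordinates in all. Counting their coordinates gives $K(\nu-\psi)=K\psi+\nu-(K-1)$, that is,

$$\frac{K\psi}{\nu}=\frac{K-1}2+\frac{K-1}{2\nu}. \tag{11}$$

Counting its root as a layer, a tree has fewer than $3^K/2$ layers, each with at most $2^{K-1}$ batches. A fresh batch is a mask at most $K-1$ times, and $K-1$ masks cost $2K-1$ batches. Hence

$$\nu\le(K-1)(K+1)\cdot\frac{6^K}{4}\cdot2K,$$

and the last term of (11) is at least $6^{-K}/(K(K+1))$. For $K=2$, there are nine fresh tree batches, three closing batches and one readout. Then $\nu=15$, and (11) equals $\frac8{15}$.

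*6) The legitimate receivers.* Let $V_k$ collect the information symbols of user $k$ over all streams. Define the *ideal outputs* by removing the receiver noise and replacing gains by their labels or history rows, where these were assigned. Actual and ideal outputs differ by a total mean square of $O(n)$.

Each linear map used below is determined by $\Omega$. It consists of $O(1)$ steps that permute a batch, scale its entries by $O(1)$ factors, or add batches. It therefore has operator norm $O(1)$, and applying it to actual rather than ideal outputs causes a total mean squared error $O(n)$. By the Gaussian entropy bound, at most $n$ variables estimated with this error have conditional differential entropy at most $O(n)$.

At receiver $i$, the ideal output of a vector $\mathbf X$ is $\hat{\mathbf h}_i\cdot\mathbf X$, plus $\delta_i(\mathbf X)_i$ if $i$ is in the flip set. Here $\hat{\mathbf h}_i$ is row $i$ of $\hat{\mathbf H}$, and $|\delta_i|\ge1/(2\kappa)$. The closing batches determine every $\hat{\mathbf h}_i\cdot\mathbf R_m$, so we may treat the roots as sent plain.

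In (9), subtract the ideal output of the left side from the sum of those on the right, and divide by $\delta_i$. The result is

$$\begin{cases}(\mathbf C_{\mathcal S-i})_i,&i\in\mathcal S,\\ (\mathbf B_{\mathcal S})_i+\sum_{k\in\mathcal S}(\mathbf C_{\mathcal S-k})_i,&i\notin\mathcal S,\ \mathbf X_{\mathcal S}\text{ plain},\\ -(\mathbf A_{\mathcal S})_i,&i\notin\mathcal S,\ \mathbf X_{\mathcal S}\text{ flipped}.\end{cases}$$

Suppose that the receiver knows $(\mathbf X_{\mathcal S})_i$ for all $\mathcal S\not\ni i$, which is vacuous at a root. The first case gives coordinate $i$ of every batch of $\mathbf C$ whose type omits $i$. The other cases, together with (9), then give $(\mathbf A_{\mathcal S})_i$ and $(\mathbf B_{\mathcal S})_i$ for all $\mathcal S\not\ni i$. By induction from the root, the receiver finds all its information symbols in the tree.

In (10), any flip term of the mask is now known. The same subtraction yields $1_{\{m\ne i\}}(\mathbf E_m)_i+1_{\{K\ne i\}}(\mathbf E_K)_i$ for each $m<K$. These values determine $(\mathbf E_k)_i$ for all $k\ne i$. Consequently,

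$$I(V_i;Y_i\mid\Omega)\ge\frac\psi\nu\,nL-O(n). \tag{12}$$

All ideal outputs of receiver $i$ are linear functions of $V_i$ and of its ideal outputs in fresh slots. Hence $h(Y_i\mid V_i,\Omega)\le(1-\psi/\nu)nL+O(n)$. Each fresh slot contains its own artificial noise, so $h(Y_i\mid V_{\mathcal K},\Omega)\ge(1-\psi/\nu)nL-O(n)$. Thus

$$I(V_{\mathcal K-i};Y_i\mid V_i,\Omega)=O(n). \tag{13}$$

*7) The eavesdropper.* Let $n_F$ be the number of slots carrying the batches $\mathbf F$.

If $\hat{\mathbf g}$ is a row of the history of $\mathbf X$, then $\hat{\mathbf g}\cdot\mathbf X$ is a sum of ideal eavesdropper outputs. Indeed, the row either was appended when $\mathbf X$ was sent, or is shared by all the summands in (9), in which case induction applies. Hence $\Psi(\mathbf R_0,\dots,\mathbf R_K)$ is a linear function of earlier ideal outputs. At good indices, so is $\mathbf F$. Every other output has variance $O(P)$, and therefore

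$$h(Y_e\mid\Omega)\le(n-n_F)L+\varepsilon(\eta)nL+O(n). \tag{14}$$

For a lower bound, let $\Gamma$ be the matrix taking the artificial noise to its contribution to $Y_e$ in the $n-n_F$ charged slots, under the true gains. By step 4, $\Gamma$ is square. Order the fresh batches as follows:

1. the batches $\mathbf E_k$;
2. those whose chains end in a role $\mathbf B$ or $\mathbf C$, by increasing chain length;
3. those whose chains end at a root $\mathbf R_0$;
4. those whose chains end at the other roots.

A batch charged to $\mathbf U$ equals $\mathbf U$, with its indexing unchanged, plus a combination of fresh batches earlier in this order. So $\Gamma$ is block triangular.

A fresh vector of type $\mathcal S$ contributes an $|\mathcal S|\times|\mathcal S|$ diagonal block. Its rows are true gains from distinct slots selected by the legitimate gains alone, so its entries are i.i.d. The absolute determinant of the block is the product of the distances of its rows from the spans of the preceding rows. Each distance is at least the magnitude of the row's projection on a unit normal to that span. This projection has conditional density at most $\kappa\sqrt K$, so the expected logarithm of its magnitude is at least $-O(1)$.

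It follows that $\mathbb E\log|\det\Gamma|\ge-O(n)$. The uncharged slots contribute at least the entropy of the receiver noise, and so $h(Y_e\mid V_{\mathcal K},\Omega)\ge(n-n_F)L-O(n)$. Together with (14), this gives

$$I(V_{\mathcal K};Y_e\mid\Omega)\le\varepsilon(\eta)nL+O(n). \tag{15}$$

*8) Secrecy pre-coding.* Treat the block as one use of a memoryless channel with independent inputs $V_k$. Give each user an independent random wiretap codebook [16]. Its randomization rate is slightly above

$$\max_{j\in(\mathcal K-k)\cup\{e\}}I(V_k;Y_j\mid V_{\mathcal K-k},\Omega),$$

and its total rate is slightly below $I(V_k;Y_k\mid\Omega)$.

Averaged over the codebooks, the other users' inputs are i.i.d. The usual random-coding argument therefore makes the error probabilities vanish. It also makes each normalized leakage of $W_k$ to $(Y_j,V_{\mathcal K-k},\Omega)$ vanish, for $j\neq k$. Some choice of codebooks achieves all of this at once. By the chain rule, the leakages in (1) and (2) are at most sums of these individual leakages.

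By (12), (13) and (15), each user achieves the rate $(\psi/\nu-\varepsilon(\eta))L-O(1)$. Letting $P\to\infty$ and then $\eta\to0$ shows that $D_K(0)$ is at least the value in (11). ∎

*D. Proof of Proposition 4*

In each stream, send a flipped $(1,1)$-layer $\mathbf E_1,\dots,\mathbf E_K$ in slots with delayed CSI. Form $\mathbf E_m+\mathbf E_K$ for $m<K$ along history-preserving bijections, and send these $K-1$ batches plain in timely slots. The timely fraction is $\alpha_K$.

Label each timely slot by both its quantized legitimate gains and its quantized $\mathbf g$, as in step 1 of Section VI.C, with a quota of $N/Q^K$ per label. Send in that slot a vector whose history equals its $\mathbf g$-label.

This is a readout without masks, so (12) and (13) hold with $\psi/\nu=\alpha_K$. Each ideal eavesdropper output in a timely slot is the sum of two earlier ones, which gives $h(Y_e\mid\Omega)\le(1-\alpha_K)nL+O(n)$. Each fresh slot has its own artificial noise, which gives $h(Y_e\mid V_{\mathcal K},\Omega)\ge(1-\alpha_K)nL-O(n)$. The leakage is therefore $O(n)$, and step 8 gives each user $\alpha_K$ secure DoF. ∎
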